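# A Strongly Convergent Proximal Point Algorithm That Keeps the Classical Rates under Error Bounds

Claude

*Autonomous unpublished manuscript*

We consider a maximal monotone operator $T$ which has a zero in a real Hilbert space. Kamimura and Takahashi obtained strong convergence by mixing each proximal step with the starting point, using weights $\alpha_n$ with divergent sum. We add a backtracking rule to their algorithm and remove the divergence condition. With summable errors, the new iteration converges strongly to a zero if $\sum\alpha_n<\infty$ and the step sizes satisfy $\sum r_n=\infty$. It still converges to the nearest zero if $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\inf r_n>0$. Suppose that $\alpha_n\equiv0$, $\inf r_n>0$, $T$ satisfies a local error bound, and the radii used by the rule decrease slowly enough. Then the exact iteration becomes the ordinary proximal point algorithm after finitely many steps. We also show that, in infinite dimensions, no scheme with prescribed convex weights converges strongly to a zero for all $T$ and linearly for the identity operator.

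*Key Words:* maximal monotone operator; proximal point algorithm; backtracking; strong convergence; error bound; superlinear convergence.

## 1. INTRODUCTION

Suppose that $T$ is a maximal monotone operator in a real Hilbert space $H$, that $T^{-1}0\ne\emptyset$, and that $J_r=(I+rT)^{-1}$. The basic method for finding a zero of $T$ is the proximal point algorithm

$$x_{n+1}=J_{r_n}x_n,\qquad x_0=x. \tag{1.1}$$

It converges weakly if $\inf r_n>0$ (Rockafellar [14]), and more generally if $\sum r_n^2=\infty$ (Brézis and Lions [5]). Under a linear error bound it converges linearly when $\inf r_n>0$, and superlinearly when $r_n\to\infty$; see [14] and Luque [12]. Güler [6] showed that strong convergence fails in general.

Kamimura and Takahashi [10] studied two modifications,

$$x_{n+1}=\alpha_nx+(1-\alpha_n)J_{r_n}x_n \tag{1.2}$$

and

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n. \tag{1.3}$$

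The first is modelled on Halpern's iteration [7]. Their main theorem says that (1.2), with summable errors, converges strongly to the zero nearest to $x$ if $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $r_n\to\infty$; see also Xu [18]. The last condition has since been weakened to $\inf r_n>0$; see, for example, Aoyama and Toyoda [1]. The condition $\sum\alpha_n=\infty$ makes (1.2) slow even on the easiest problems, since $\|x_{n+1}\|\ge\alpha_n\|x\|$ when $T=I$. The linear and superlinear rates in [10, Theorem 4] concern (1.3), for which only weak convergence is guaranteed in general.

Strong convergence can also be forced by projections onto intersections of half-spaces, as in Solodov and Svaiter [15], Bauschke and Combettes [2], and Takahashi, Takeuchi and Kubota [16]. The work closest to ours is that of He, Xu, Dong and Mei [8]. They proved strong convergence of Halpern's iteration for a nonexpansive mapping with adaptively chosen weights, whose sum need not diverge. Fast rates for anchored iterations under contraction or uniform monotonicity assumptions appear in [13, 17]. We know of no earlier method that converges strongly for every $T$ and has been shown to reduce to (1.1) after finitely many steps under an error bound.

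In this paper we treat the right-hand side of (1.2) as a proposal. It is accepted unless it lies too far from a stored iterate, in which case it is averaged with that iterate. Section 3 proves strong convergence of the resulting algorithm. Under the hypotheses of [10, Theorem 1] the limit is unchanged, but one may now take $\alpha_n\equiv0$, and then $\sum r_n=\infty$ suffices. Section 4 shows that only finitely many corrections occur when $\alpha_n\equiv0$, $\inf r_n>0$ and $T$ has a local error bound, provided that the radii decrease slowly and the resolvents are computed accurately enough. Thus one algorithm has both the strong convergence of [10, Theorem 1] and the rates of [10, Theorem 4]. Section 5 shows that prescribed convex weights cannot achieve this in infinite dimensions. Section 6 treats the minimization of star-convex functions.

The improvement has two costs. Although each step uses only one resolvent, step $n$ may store, and compare distances to, as many as $n+1$ points. Also, when $\sum\alpha_n<\infty$, the limit need not be the zero nearest to $x$.

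## 2. PRELIMINARIES

We write $\mathbb N=\{0,1,2,\dots\}$. For $u,w\in H$ and $\lambda\in[0,1]$,

$$\lambda\|u\|^2+(1-\lambda)\|w\|^2-\|\lambda u+(1-\lambda)w\|^2=\lambda(1-\lambda)\|u-w\|^2. \tag{2.1}$$

Let $T$ be maximal monotone with $Z=T^{-1}0\neq\emptyset$. The set $Z$ is closed and convex. We denote the metric projection onto it by $P$ and put $D(z)=\|z-Pz\|$. The function $D$ is convex and $1$-Lipschitz. Each $J_r$ is a nonexpansive mapping of $H$ with fixed point set $Z$, and $A_r=(I-J_r)/r$ satisfies $A_r\xi\in TJ_r\xi$. By [14, Proposition 1],

$$\|J_r\xi-p\|^2+r^2\|A_r\xi\|^2\le\|\xi-p\|^2\qquad(\xi\in H,\ p\in Z). \tag{2.2}$$

The choice $p=P\xi$ gives

$$D(J_r\xi)^2+r^2\|A_r\xi\|^2\le D(\xi)^2. \tag{2.3}$$

Let $v,\xi\in H$, $q=J_1v$ and $z=J_r\xi$. Monotonicity gives $\|z-q\|\le\|z-q+s(A_r\xi-(v-q))\|$ for all $s\ge0$. For $s=r/(1+r)$, the vector on the right equals $(\xi-q+r(z-v))/(1+r)$. Hence

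$$\|z-q\|\le\|\xi-q\|-r\bigl(\|z-q\|-\|z-v\|\bigr). \tag{2.4}$$

The next fact is implicit in the proof of [10, Theorem 1]. Given $x\in H$, $R\ge0$ and $\eta>0$, there is $c>0$ such that

$$z'\in Tz,\quad\|z-Px\|\le R,\quad\|z'\|\le c\quad\Longrightarrow\quad\langle x-Px,z-Px\rangle\le\eta/4. \tag{2.5}$$

Otherwise there would be a bounded sequence $\{z_k\}$ violating the conclusion, with $z_k'\in Tz_k$ and $z_k'\to0$. By maximality, a weak cluster point $z$ of $\{z_k\}$ belongs to $Z$. But then $\langle x-Px,z-Px\rangle\le0$, a contradiction.

The *number of $\varepsilon$-jumps* of a sequence $\{x_n\}$ is the supremum of those $N$ for which there are indices $s_1<t_1\le s_2<t_2\le\dots\le s_N<t_N$ with $\|x_{s_i}-x_{t_i}\|>\varepsilon$ for all $i$. See [11] for the role of such fluctuation counts in analysis.

## 3. STRONG CONVERGENCE THEOREM

Fix a nonincreasing sequence of radii $\varepsilon_j>0$ with $\varepsilon_j\to0$, and put

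$$\lambda_j=\frac1{(j+2)^2},\qquad W_j=\prod_{i<j}(1-\lambda_i)=\frac{j+2}{2(j+1)}\in\Bigl[\frac12,1\Bigr].$$

**Backtracking rule.** At time $n$ we hold a list $(u_n^0,\dots,u_n^{d_n})$ whose last entry is $x_n$. Initially $d_0=0$ and $u_0^0=x_0=x$. Given a proposal $w_n\in H$, step $n$ is one of the following.

- *Acceptance.* If $\|w_n-u_n^j\|\le\varepsilon_j$ for all $j\le d_n$, put $x_{n+1}=w_n$ and $d_{n+1}=d_n+1$.
- *Correction of level $j$.* Otherwise let $j$ be the least index with $\|w_n-u_n^j\|>\varepsilon_j$, and put
$$x_{n+1}=\lambda_ju_n^j+(1-\lambda_j)w_n,\qquad d_{n+1}=j.$$

In both cases the new list consists of the entries $u_n^i$ with $i<d_{n+1}$, followed by $x_{n+1}$. The device of letting the first violated test cancel all later ones is borrowed from finite injury priority arguments in computability theory.

Our algorithm is

$$\begin{cases}x_0=x\in H,\\ \|y_n-J_{r_n}x_n\|\le\delta_n,\\ w_n=\alpha_nx+(1-\alpha_n)y_n,\\ x_{n+1}\text{ is obtained from }w_n\text{ by the backtracking rule},\end{cases} \tag{3.1}$$

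where $\alpha_n\in[0,1]$, $r_n>0$ and $\sum\delta_n<\infty$.

We begin with three lemmas about the rule, in which the proposals are arbitrary. For $j\le d_n$, let $k(n,j)$ be the largest $k\le n$ with $d_k\le j$. Since $d_n$ increases by at most one in each step,

$$d_{k(n,j)}=j\qquad\text{and}\qquad u_n^j=x_{k(n,j)}. \tag{3.2}$$

If $j<d_n$, then step $k(n,j)$ is an acceptance. Let $N_j$ denote the total number of corrections of level at most $j$.

**LEMMA 1.** *The number of $2\varepsilon_j$-jumps of $\{x_n\}$ is at most $(j+1)(N_j+1)$. If every $N_j$ is finite, then $d_n\to\infty$, and $\{x_n\}$ and $\{w_n\}$ converge strongly to the same point.*

*Proof.* An index $n$ with $d_n\le j$ is reached by at most $j$ consecutive acceptances, starting either from time $0$ or from the outcome of a correction of level at most $j$. So there are at most $(j+1)(N_j+1)$ such indices.

Let $s<t$ and suppose that $d_n>j$ for $s<n\le t$. Put $m=k(t,j)$, so that $m\le s$. For $m\le n<t$ we have $u_n^j=x_m$ and $d_{n+1}>j$, and therefore $\|w_n-x_m\|\le\varepsilon_j$. Moreover, $x_{n+1}$ is a convex combination of $w_n$ and one of $x_m,\dots,x_n$. By induction, $\|x_n-x_m\|\le\varepsilon_j$ for $m\le n\le t$. In particular,

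$$\|x_s-x_t\|\le2\varepsilon_j\qquad\text{and}\qquad\|x_s-w_s\|\le2\varepsilon_j. \tag{3.3}$$

Thus the interval $(s,t]$ of every $2\varepsilon_j$-jump contains an index $n$ with $d_n\le j$, which proves the first assertion. If every $N_j$ is finite, then $d_n\to\infty$, and for each $j$ the estimates (3.3) hold for all large $s$ and all $t>s$. This proves the second. ∎

The next lemma shows that descent estimates for convex functions survive backtracking. For a convex function $\psi$, put $\Delta_n(\psi)=0$ if step $n$ is an acceptance, and

$$\Delta_n(\psi)=\lambda_j\psi(u_n^j)+(1-\lambda_j)\psi(w_n)-\psi(x_{n+1})\ge0$$

if it is a correction of level $j$.

**LEMMA 2.** *Let $m\le m'$ and suppose that $d_n\ge d_m$ for $m\le n\le m'$. Let $\psi:H\to[0,\infty)$ be convex, and suppose that*

$$\psi(w_n)\le\psi(x_n)-s_n+e_n,\qquad s_n,e_n\ge0, \tag{3.4}$$

*for $m\le n<m'$. Put $K=\psi(x_m)+\sum_{n=m}^{m'-1}e_n$. Then*

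$$\psi(x_{m'})\le K\qquad\text{and}\qquad\sum_{n=m}^{m'-1}\bigl(s_n+\Delta_n(\psi)\bigr)\le2K.$$

*Proof.* Put $l=d_m$. For $m\le n\le m'$ and $l\le j\le d_n$ we have $k(n,j)\ge m$, so we may define

$$a_n=\psi(x_n)+\sum_{i=n}^{m'-1}e_i,\qquad b_n^j=a_{k(n,j)}.$$

An acceptance gives $a_{n+1}\le a_n-s_n$. A correction has some level $j\ge l$ and gives

$$a_{n+1}\le\lambda_jb_n^j+(1-\lambda_j)(a_n-s_n)-\Delta_n(\psi). \tag{3.5}$$

We claim that

$$K\ge b_n^l\ge b_n^{l+1}\ge\dots\ge b_n^{d_n}=a_n. \tag{3.6}$$

This holds for $n=m$. If it holds for $n$, then an acceptance appends a number which is at most $a_n$. A correction of level $j$ deletes the terms after $b_n^j$ and, by (3.5), replaces $b_n^j$ by a number which is no larger. This proves (3.6), and hence $\psi(x_{m'})\le K$.

Now put

$$\Phi_n=\sum_{i=l}^{d_n-1}\lambda_iW_ib_n^i+W_{d_n}a_n.$$

Since $\lambda_iW_i=W_i-W_{i+1}$, an acceptance gives

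$$\Phi_n-\Phi_{n+1}=W_{d_n+1}(a_n-a_{n+1})\ge s_n/2.$$

For a correction of level $j$, we use (3.6) and then (3.5) to get

$$\begin{aligned}\Phi_n-\Phi_{n+1}&\ge\lambda_jW_jb_n^j+W_{j+1}a_n-W_ja_{n+1}\\&\ge W_{j+1}s_n+W_j\Delta_n(\psi)\ge\bigl(s_n+\Delta_n(\psi)\bigr)/2.\end{aligned}$$

Summing these inequalities proves the second assertion, because $\Phi_m=W_lK\le K$ and $\Phi_{m'}\ge0$. ∎

The hypothesis on $d_n$ is automatic when $m=0$. Moreover, finitely many failures of (3.4) can be absorbed by enlarging $e_n$. Hence:

$$\text{if (3.4) holds for all large }n\text{ and }\sum e_n<\infty,\text{ then }\sum\bigl(s_n+\Delta_n(\psi)\bigr)<\infty. \tag{3.7}$$

**LEMMA 3.** *Suppose that some point $p\in H$ satisfies $\|w_n-p\|\le\|x_n-p\|+e_n$ for all $n$, where $e_n\ge0$ and $R=\|x-p\|+\sum e_n<\infty$. Then $\|x_n-p\|+e_n\le R$ for all $n$, and*

$$N_j\le6(j+2)^2R^2/\varepsilon_j^2\qquad(j\in\mathbb N).$$

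*In particular, $d_n\to\infty$, and $\{x_n\}$ and $\{w_n\}$ converge strongly to the same point.*

*Proof.* The first assertion follows from Lemma 2 with $\psi=\|\cdot-p\|$. Consequently, $\|w_n-p\|^2\le\|x_n-p\|^2+2Re_n$. Lemma 2 with $\psi=\|\cdot-p\|^2$ now gives

$$\sum_n\Delta_n(\psi)\le2\Bigl(\|x-p\|^2+2R\sum_ne_n\Bigr)\le4R^2.$$

By (2.1), a correction of level $i\le j$ contributes at least $\lambda_i(1-\lambda_i)\varepsilon_i^2\ge\frac34\lambda_j\varepsilon_j^2$ to this sum. This bounds $N_j$, and Lemma 1 applies. ∎

**THEOREM 4.** *Let $T:H\to2^H$ be maximal monotone with $T^{-1}0\ne\emptyset$, and let $\{x_n\}$ be generated by (3.1), where $\sum\delta_n<\infty$.*

(a) *If $\sum\alpha_n<\infty$ and $\sum r_n=\infty$, then $\{x_n\}$ converges strongly to a point of $T^{-1}0$.*

(b) *If $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\inf r_n>0$, then $\{x_n\}$ converges strongly to $Px$.*

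*In particular, the conditions $\alpha_n\to0$ and $\inf r_n>0$ suffice for strong convergence to a zero.*

*Proof.* Put $p=Px$, $z_n=J_{r_n}x_n$ and $R=\|x-p\|+\sum\delta_n$. Each $x_{n+1}$ is a convex combination of $w_n$ and an earlier iterate. So induction gives $\|x_n-p\|\le\|x-p\|+\sum_{k<n}\delta_k$, and all the points $x_n,z_n,w_n$ lie within distance $R$ of $p$.

(a) The numbers $e_n=\delta_n+2R\alpha_n$ are summable, and $\|w_n-z_n\|\le e_n$. By Lemma 3, the sequences $\{x_n\}$ and $\{w_n\}$, and hence $\{z_n\}$, converge strongly to a point $v$.

Put $q=J_1v$ and suppose that $c=\|v-q\|>0$. Then $\|z_n-q\|-\|z_n-v\|\to c$, so (2.4) gives

$$\|w_n-q\|\le\|x_n-q\|-cr_n/2+e_n$$

for all large $n$. By (3.7), $\sum r_n<\infty$, a contradiction. Therefore $J_1v=v$, that is, $0\in Tv$.

(b) Fix $\eta>0$ and take $c$ as in (2.5). The point $w_n'=\alpha_nx+(1-\alpha_n)z_n$ satisfies $\|w_n'-w_n\|\le\delta_n$ and $\|w_n'-p\|\le R$. Expanding the square and using (2.2), we obtain

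$$\|w_n'-p\|^2\le\alpha_n^2R^2+(1-\alpha_n)\bigl(\|x_n-p\|^2+t_n\bigr),$$

where

$$t_n=2\alpha_n\langle x-p,z_n-p\rangle-r_n^2\|A_{r_n}x_n\|^2.$$

Let $n$ be so large that $\alpha_nR^2\le\eta/2$ and $2\alpha_nR^2\le r_n^2c^2$. If $\|A_{r_n}x_n\|\le c$, then $t_n\le\alpha_n\eta/2$ by (2.5). Otherwise $t_n\le0$. In either case,

$$\|w_n-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+\alpha_n\eta+2R\delta_n.$$

Thus the convex function $\psi_\eta=\max\{\|\cdot-p\|^2-\eta,0\}$ satisfies $\psi_\eta(w_n)\le(1-\alpha_n)\psi_\eta(x_n)+2R\delta_n$ for all large $n$. By (3.7),

$$\sum_n\bigl(\alpha_n\psi_\eta(x_n)+\Delta_n(\psi_\eta)\bigr)<\infty\qquad\text{for every }\eta>0. \tag{3.8}$$

Since $\|\cdot-p\|^2-\eta\le\psi_\eta\le\|\cdot-p\|^2$, a correction of level at most $j$ satisfies $\Delta_n(\psi_\eta)\ge\frac34\lambda_j\varepsilon_j^2-\eta$. Taking $\eta=\lambda_j\varepsilon_j^2/2$ in (3.8), we see that $N_j<\infty$. By Lemma 1, $\{x_n\}$ converges strongly to some $v$. Since $\sum\alpha_n=\infty$, (3.8) forces $\psi_\eta(v)=0$ for every $\eta>0$. Hence $v=p$. ∎

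The condition $\sum r_n=\infty$ in (a) is necessary. Indeed, for $H=\mathbb R$, $T=I$, $x=1$ and $\delta_n\equiv0$, we have $x_n\ge\prod_{k<n}(1+r_k)^{-1}$.

When $\alpha_n\equiv0$, Lemmas 1 and 3 also give an estimate that depends on the problem only through $R=\|x-Px\|+\sum\delta_n$. The number of $2\varepsilon_j$-jumps of $\{x_n\}$ is at most

$$(j+1)\bigl(1+6(j+2)^2R^2/\varepsilon_j^2\bigr).$$

For $\varepsilon_j=e^{-\sqrt j}$, the number of $\varepsilon$-jumps is therefore $O\bigl((1+R^2)\varepsilon^{-2}\log^6(1/\varepsilon)\bigr)$ as $\varepsilon\to0$, with an absolute constant.

## 4. RATE OF CONVERGENCE

Let $\rho:[0,\infty)\to[0,\infty)$ be nondecreasing. We say that $T$ has an *error bound with modulus $\rho$* at $v\in T^{-1}0$ if there is $\tau>0$ such that

$$D(z)\le\rho(\|z'\|)\qquad\text{whenever }z'\in Tz,\ \|z-v\|\le\tau\text{ and }\|z'\|\le\tau. \tag{4.1}$$

For $\rho(t)=at$, this follows from the Lipschitz continuity of $T^{-1}$ at $0$ assumed in [14, Theorem 2] and [10, Theorem 4]. As in [12], the zero need not be unique.

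**THEOREM 5.** *Let $T$ be maximal monotone with $T^{-1}0\neq\emptyset$. Let $\{x_n\}$ be generated by (3.1) with $\alpha_n\equiv0$, $\sum\delta_n<\infty$ and $r=\inf r_n>0$. Suppose that $T$ has an error bound with modulus $\rho$ at $v=\lim x_n$, and that one of the following holds.*

(i) *$\rho(t)=at$ for some $a\ge0$, $\varepsilon_j^{1/j}\to1$, and $\|y_n-J_{r_n}x_n\|\le\gamma_n\|y_n-x_n\|$, where $0\le\gamma_n\to0$.*

(ii) *$y_n=J_{r_n}x_n$ for all $n$, and $\varepsilon_j\ge2\rho(j^{-1/2})$ for all large $j$.*

*Then only finitely many corrections occur, so that $x_{n+1}=y_n$ for all large $n$. In case (i) there is a constant $C$ such that, for all large $n$,*

$$D(x_{n+1})\le\theta_nD(x_n),\qquad\|x_n-v\|\le CD(x_n), \tag{4.2}$$

*where*

$$\theta_n=\frac a{\sqrt{a^2+r_n^2}}+\frac{\gamma_n}{1-\gamma_n}.$$

*Proof.* Put $z_n=J_{r_n}x_n$. By Lemma 3 and Theorem 4, we have $d_n\to\infty$, $z_n\to v$, $A_{r_n}x_n\to0$ and $D(x_n)\to0$. Hence, for all large $n$,

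$$D(z_n)\le\rho(\|A_{r_n}x_n\|)\qquad\text{and}\qquad D(x_n)\le r/2. \tag{4.3}$$

In case (i) we use the one-step estimate of [14, 12]. By (2.3) and (4.3), we have $D(z_n)\le a(a^2+r_n^2)^{-1/2}D(x_n)$ and $\|x_n-z_n\|\le D(x_n)$. The error criterion then gives $\|y_n-z_n\|\le\gamma_n(1-\gamma_n)^{-1}D(x_n)$. So there is $\kappa\in(0,1)$ such that, for all large $n$,

$$D(y_n)\le\theta_nD(x_n)\le\kappa D(x_n)\qquad\text{and}\qquad\|y_n-z_n\|\le D(x_n). \tag{4.4}$$

Choose $l\ge1$ so that (4.3), and in case (i) also (4.4), hold for $n\ge l$. Let $m$ be the last index with $d_m\le l$. Then $d_m=l$ and $m\ge l$. In both cases, $D(y_n)\le D(x_n)$ for $n\ge m$.

Suppose that step $n\ge m$ is a correction, and let $j>l$ be its level. We shall bound $j$ independently of $n$. For $l\le i\le j$, put $k_i=k(n,i)$ and $D_i=D(x_{k_i})$. Note that $k_l=m$.

If $i<j$, then step $k_i$ is an acceptance, so $x_{k_i+1}=y_{k_i}$. Lemma 2 with $\psi=D$, applied from time $k_i+1$ to time $k_{i+1}$, gives

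$$D_{i+1}\le D(y_{k_i})\le D_i\qquad(l\le i<j). \tag{4.5}$$

Next put $p=Px_{k_j}$. We have $\|y_t-p\|\le\|x_t-p\|+\|y_t-z_t\|$ for all $t$. Applying Lemma 2 with $\psi=\|\cdot-p\|$ from time $k_j$ to time $n$, we get

$$\varepsilon_j<\|y_n-x_{k_j}\|\le2D_j+\sum_{t=k_j}^n\|y_t-z_t\|. \tag{4.6}$$

In case (i), (4.4) and (4.5) give $D_j\le\kappa^{j-l}D(x_m)$. Lemma 2 with $\psi=D$ and $s_t=(1-\kappa)D(x_t)$, applied from time $k_j$ to time $n+1$, gives $\sum_{t=k_j}^nD(x_t)\le2D_j/(1-\kappa)$. Hence, by (4.4) and (4.6),

$$\varepsilon_j<\Bigl(2+\frac2{1-\kappa}\Bigr)\kappa^{j-l}D(x_m).$$

Since $\varepsilon_j^{1/j}\to1$, this bounds $j$.

In case (ii), suppose that $j\ge2l$. There is an index $i$ with $l\le i<j$ and

$$D_i^2-D_{i+1}^2\le\frac{D_l^2}{j-l}\le\frac{r^2}j.$$

For $k=k_i$, (2.3) and (4.5) give

$$r^2\|A_{r_k}x_k\|^2\le D_i^2-D(y_k)^2\le D_i^2-D_{i+1}^2\le r^2/j.$$

Thus $D_j\le D(y_k)\le\rho(j^{-1/2})$ by (4.5) and (4.3). Now (4.6) yields $\varepsilon_j<2\rho(j^{-1/2})$, which again bounds $j$.

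Since $d_n\to\infty$, there are only finitely many corrections in either case. In case (i), the first estimate of (4.2) now follows from (4.4). Also, $\|x_{n+1}-x_n\|\le2D(x_n)$ for large $n$, and summation gives the second estimate with $C=2/(1-\kappa)$. ∎

By (4.2), the error in case (i) decreases geometrically. If $r_n\to\infty$, the convergence is superlinear, because $\|x_{n+1}-v\|\le C\theta_n\|x_n-v\|$ and $\theta_n\to0$. If $a=0$ and the resolvents are exact, then $x_n=v$ for all large $n$.

The algorithm does not use $a$ or $\tau$. The single choice $\varepsilon_j=1/\log(j+2)$ meets the condition on the radii in (i), and also the one in (ii) for every Hölder modulus $\rho(t)=at^\beta$ with $\beta>0$. Any given modulus with $\lim_{t\downarrow0}\rho(t)=0$ is covered by a suitable choice of radii.

## 5. SCHEMES WITH PRESCRIBED WEIGHTS

We now show that the same combination of properties cannot be obtained from convex weights fixed in advance. Let $r_n>0$ and $\omega_{nk}\ge0$ $(-1\le k\le n)$ be given, with $\sum_{k=-1}^n\omega_{nk}=1$. Consider

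$$x_0=y_{-1}=x,\qquad y_n=J_{r_n}x_n,\qquad x_{n+1}=\sum_{k=-1}^n\omega_{nk}y_k. \tag{5.1}$$

This includes (1.1), (1.2), (1.3) and their versions with restarts at prescribed times.

The counterexample below belongs to the family of constructions of Güler [6] and Hundal [9]. The Gaussian curve on which it is built is taken from Bauschke and Tung [3].

**THEOREM 6.** *Let $H$ be infinite dimensional. Suppose that (5.1) converges strongly to a zero of $T$, for every $x$, whenever $T$ is the Lipschitz continuous gradient of a convex function which has a minimizer. Then $\sum_n\omega_{nk}=\infty$ for some $k$. Consequently, $\sum\|x_n\|=\infty$ when $T=I$ and $x\ne0$.*

*Proof.* For $T=I$, every $y_k$ is a positive multiple of $x$, so $\|x_{n+1}\|\ge\omega_{nk}\|y_k\|$. It therefore suffices to prove the first assertion. Suppose, to the contrary, that $\sum_n\omega_{nk}<\infty$ for every $k$.

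Identify $L^2(\mathbb R)$ with a subspace of $H$, and let $\phi(t)$ be the function $\xi\mapsto e^{-2(\xi-t)^2}$ divided by its norm. Then $\langle\phi(s),\phi(t)\rangle=e^{-(s-t)^2}$. For $i\in\mathbb N$ put

$$t_i=\sum_{l=1}^i\frac1l,\qquad c_i=\exp\Bigl(-\sum_{l=1}^i\frac1{l^2}\Bigr),\qquad v_i=c_i\phi(t_i).$$

The numbers $c_i$ decrease to some $c>0$, and $t_i\to\infty$. Hence

$$\liminf_{l\to\infty}\|v_i-v_l\|\ge\sqrt2\,c\qquad(i\in\mathbb N). \tag{5.2}$$

For $l>i$, writing $h=t_{i+1}-t_i$ and $s=t_l-t_{i+1}$, we have

$$\langle v_{i+1}-v_i,v_l\rangle=c_ic_l\bigl(e^{-h^2-s^2}-e^{-(h+s)^2}\bigr).$$

So the unit vector $g_i$ in the direction of $v_{i+1}-v_i$ satisfies

$$\langle g_i,v_{i+1}\rangle=0,\qquad\langle g_i,v_l\rangle\ge0\quad(l>i). \tag{5.3}$$

Let $G_iz=\min\{\langle g_i,z\rangle,0\}\,g_i$. This is the $1$-Lipschitz gradient of the convex function $\frac12\min\{\langle g_i,\cdot\rangle,0\}^2$. We shall choose numbers $\beta_i>0$ with $\beta_{i+1}\le\beta_i/2$, and put

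$$T_i=\sum_{l<i}\beta_lG_l,\qquad T=\sum_{l=0}^\infty\beta_lG_l.$$

All these operators vanish at $0$ and are covered by the hypothesis. Start (5.1) at $x=v_0$, and write $y_n^i$ and $y_n$ for the resolvent values generated by $T_i$ and $T$. They lie in the closed unit ball. By the hypothesis and (2.2), $\{y_n\}$ converges strongly, and $\{y_n^i\}$ converges strongly to a zero $q_i$ of $T_i$. Since $T_0=0$, we have $q_0=v_0$.

If two of these operators differ by at most $\eta$ on the unit ball, then their resolvents with parameter $r$ differ there by at most $r\eta$. By induction, the corresponding points $y_n$ differ by at most $\eta\sum_{k=0}^nr_k$.

Put $\eta_i=2^{-i}c/12$. Once $T_i$ is defined, choose successively $m_i\ge i$, $M_i\ge m_i$ and $\beta_i$ so that

$$\|y_n^i-q_i\|\le\eta_i\quad(n\ge m_i),\qquad2\sum_{n\ge M_i}\sum_{k<m_i}\omega_{nk}\le\eta_i,\qquad2\beta_i\sum_{k=0}^{M_i}r_k\le\eta_i.$$

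Both $T_{i+1}$ and $T$ differ from $T_i$ by at most $2\beta_i$ on the unit ball. Therefore

$$\|y_n^{i+1}-q_i\|\le2\eta_i,\qquad\|y_n-q_i\|\le2\eta_i\qquad(m_i\le n\le M_i). \tag{5.4}$$

Let $S$ be the segment $[v_i,v_{i+1}]$. By (5.3), $T_{i+1}z=\beta_i(z-v_{i+1})$ for $z\in S$. So the resolvents of $T_{i+1}$ map $S$ into itself, and hence do not increase the distance to $S$. Put $b_n=\operatorname{dist}(y_n^{i+1},S)\le2$. Convexity of this distance gives, for $n\ge M_i$,

$$b_{n+1}\le\sum_{k=-1}^n\omega_{nk}b_k\le\max_{m_i\le k\le n}b_k+2\sum_{k<m_i}\omega_{nk}.$$

Together with (5.4), this shows that $b_n\le\|q_i-v_i\|+3\eta_i$ for all $n\ge m_i$. The same bound then holds for $\operatorname{dist}(q_{i+1},S)$.

The equality $\langle T_{i+1}q_{i+1},q_{i+1}\rangle=0$ implies $\langle g_i,q_{i+1}\rangle\ge0$. By (5.3), the point of $S$ nearest to $q_{i+1}$ is therefore $v_{i+1}$. We conclude that

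$$\|q_{i+1}-v_{i+1}\|\le\|q_i-v_i\|+3\eta_i.$$

Using (5.4) once more, we get $\|y_{m_i}-v_i\|\le3\sum_l\eta_l=c/2$ for every $i$. By (5.2),

$$\liminf_{l\to\infty}\|y_{m_i}-y_{m_l}\|\ge(\sqrt2-1)c\qquad(i\in\mathbb N).$$

Since $m_i\to\infty$, this contradicts the strong convergence of $\{y_n\}$. ∎

## 6. APPLICATIONS TO MINIMIZATION PROBLEMS

Theorems 4 and 5 apply to $T=\partial f$ when $f$ is a proper lower semicontinuous convex function with a minimizer. Lemma 3, however, involves just one point $p$ and makes no use of the weak topology. This allows us to go beyond convexity.

A proper function $f:H\to(-\infty,\infty]$ is *star-convex* about a minimizer $p$ if

$$f((1-t)y+tp)\le(1-t)f(y)+tf(p)\qquad(y\in H,\ 0<t<1).$$

For $f(y)<\infty$, let $\partial f(y)$ be the Fréchet subdifferential, that is, the set of $\xi\in H$ such that $f(z)\ge f(y)+\langle\xi,z-y\rangle+o(\|z-y\|)$ as $z\to y$. As in [14, Section 4] and [10, Section 5], we accept $y_n$ as an approximate proximal point if

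$$\|y_n+r_n\xi_n-x_n\|\le\delta_n\qquad\text{for some }\xi_n\in\partial f(y_n). \tag{6.1}$$

A proper lower semicontinuous function on $H$ which is bounded below has Fréchet subgradients of arbitrarily small norm [4]. Applying this to $f+\|\cdot-x_n\|^2/(2r_n)$, we see that (6.1) can be satisfied in the following theorem whenever $\delta_n>0$.

**THEOREM 7.** *Let $f$ be proper, lower semicontinuous in the norm topology, and star-convex about a minimizer $p$. Let $\{x_n\}$ be generated from $x$ by the backtracking rule with proposals $w_n=y_n$ satisfying (6.1), where $r_n>0$, $\sum r_n=\infty$ and $\sum\delta_n<\infty$. Then $\{x_n\}$ and $\{y_n\}$ converge strongly to the same minimizer of $f$, and*

$$\sum_{n=0}^\infty r_n\bigl(f(y_n)-f(p)\bigr)\le2\Bigl(\|x-p\|+\sum_{n=0}^\infty\delta_n\Bigr)^2. \tag{6.2}$$

*Proof.* Taking $z=y_n+t(p-y_n)$ in the definition of $\partial f(y_n)$ and letting $t\downarrow0$, we obtain $\langle\xi_n,y_n-p\rangle\ge f(y_n)-f(p)$. Put $s_n=2r_n(f(y_n)-f(p))\ge0$. By (6.1),

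$$\|y_n-p\|^2+s_n\le\|y_n+r_n\xi_n-p\|^2\le(\|x_n-p\|+\delta_n)^2.$$

Lemma 3 therefore applies with $e_n=\delta_n$ and $R=\|x-p\|+\sum\delta_n$. It shows that $\{x_n\}$ and $\{y_n\}$ converge strongly to a point $v$, and that

$$\|y_n-p\|^2\le\|x_n-p\|^2-s_n+2R\delta_n.$$

By Lemma 2, $\sum s_n\le4R^2$, which is (6.2). Since $\sum r_n=\infty$, it follows that $\liminf f(y_n)=f(p)$. Lower semicontinuity gives $f(v)=f(p)$. ∎
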